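# Robust Satisficing Is Minimax Optimal Where Distributionally Robust Optimization Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Satisficing (RS) and Wasserstein Distributionally Robust Optimization (DRO) produce the same family of decisions in convex problems, and their known statistical rates agree. We show that in classification with noisy labels their rates differ, and we determine both up to logarithmic factors for general classes of classifiers. RS with a validated target attains the minimax rate. Optimally tuned DRO attains only the least concave majorant of that rate, viewed as a function of fragility. The lower bound holds simultaneously for all radii and all minimizers. With the type-1 distance, bounded noise and a fixed margin, the two rates are $N^{-1}$ and $N^{-1/2}$ for halfspaces in Hilbert space, and $N^{-1}$ and $N^{-1/m}$ for unrestricted classifiers in dimension $m$. For data near a line segment, RS has a dimension-free sample complexity while DRO needs $2^m$ observations, even with a bounded Lipschitz loss. A polynomial gap also occurs for one fixed distribution with a density.

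## 1. Introduction

A decision $x$ learned from $N$ observations has to perform well under distributions other than their empirical distribution $\hat P_N$. Two models build this requirement into the optimization problem. Given a loss $h$ and a radius $r$, Distributionally Robust Optimization (Mohajerin Esfahani and Kuhn, 2018) solves

$$
\min_{x\in\mathcal X} D_r(x),\qquad D_r(x):=\sup_{P:\,W_p(P,\hat P_N)\le r}\mathbb E_P[h(x,\xi)], \tag{1}
$$

where $W_p$ is the Wasserstein distance of order $p$. Given a reference value, or target, $\tau$, Robust Satisficing (Long, Sim and Zhou, 2023) minimizes the *fragility* $k$:

$$
k_\tau=\min_{x\in\mathcal X,\ k\ge0}\ k\quad\text{s.t.}\quad \mathbb E_P[h(x,\xi)]-\tau\le k\,W_p^p(P,\hat P_N)\ \text{ for all }P. \tag{2}
$$

The usual choice is $p=1$. We allow any $p\in[1,\infty)$.

Li, Xu and Zhan (2024) began the statistical study of RS and asked whether it has statistical merits beyond those of DRO. Their generalization bound has a remainder of order $N^{-1/m}$ in dimension $m\ge3$. They left this curse of dimensionality, and lower bounds, as open questions. Under an entropy condition, Li, Mao, Xu and Zhan (2026) obtain remainders of order $N^{-1/2}$ for both models and compare the resulting upper bounds under particular calibrations. For other dimension-free guarantees for DRO, see Gao (2023) and Azizian, Iutzeler and Malick (2023). Nietert and Kuhn (2026) show that DRO can lose a dimension-dependent factor in regret for linear regression under distribution shift.

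None of these results separates the learning rates of (1) and (2). For convex problems the two models share their solutions (Wang, Ran, Zhou and He, 2025; Kurtz and Van Parys, 2026), which suggests that RS may only reparametrize DRO. We therefore ask:

*With the same loss, decision class and distance, can RS learn at a rate that no radius gives to DRO? If so, how large is the gap?*

### 1.1 Contributions

We answer both questions for binary classification.

1) RS attains the minimax excess risk, up to a factor $\log^2N$ and a constant factor in the margin. It needs no knowledge of the margin, the noise level or the complexity of the class (Theorem 1).

2) To the same accuracy, the best rate of DRO is the least concave majorant of the minimax rate (Theorem 2 and Corollary 1). This is our main result. The lower bound applies to every class containing the halfspaces, and an oracle may choose both the radius and the minimizer.

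3) The RS bound extends to distribution shifts. For small shifts, RS can be better than DRO in worst-case risk, which is DRO's own criterion (Theorem 3).

4) The gap in sample complexity can be exponential in the dimension, even for a Lipschitz loss (Corollary 2). A polynomial gap occurs for a fixed distribution with a piecewise constant density (Theorem 4).

The reason for the gap is that DRO charges a constant price $r^p$ per unit of fragility, while the empirical gain from fitting noise can grow faster than linearly in fragility. A price low enough to let DRO fit the signal then also lets it memorize the noise. RS stops increasing fragility once its target is met.

Several ingredients are known. The ramp-loss form of (1) is used by Ho-Nguyen and Wright (2023), who also show that very small radii give maximum-margin empirical risk minimizers. Linear scalarization is well known to miss nonconvex parts of a Pareto frontier (Das and Dennis, 1997). Our upper bounds adapt the margin arguments of Bartlett (1998), and the minimax benchmark comes from Massart and Nédélec (2006). What is new is that sampling noise places the statistically good decisions in the part of the frontier that DRO misses, together with the resulting rate.

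## 2. Set up

Let $\mathcal V$ be a separable Banach space, and let $U\subset\mathcal V$ be a Borel set containing a line segment of length one. The observations $\xi_i=(u_i,y_i)$ are i.i.d. from a distribution $P^*$ on $U\times\{\pm1\}$. A decision is a Borel classifier $x:\mathcal V\to\{\pm1\}$ from a class $\mathcal X$, and its loss is $h(x,\xi)=\mathbf 1\{x(u)\ne y\}$.

As in Section 5 of Li, Xu and Zhan (2024), only features are transported. Moving $(u,y)$ to $(u',y')\in\mathcal V\times\{\pm1\}$ costs $\|u-u'\|^p$ if $y=y'$ and is forbidden otherwise.

Let $\sigma$ be a Bayes classifier, $J^*$ its risk and $J_N$ its empirical risk. The generalization error of $x$ is

$$
R(x):=\mathbb E_{P^*}[h(x,\xi)]-J^*.
$$

Fix $\theta\in[0,1/2]$ and assume $b(u):=\mathbb E[y\sigma(u)\mid u]\ge\theta$ almost surely. For $\theta>0$ this is the bounded (Massart) noise condition. For $\theta=0$ it is no restriction.

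Throughout, $N\ge3$. Positive constants $c,C$ depend only on $p$ unless stated otherwise. We make the customary assumption that suprema over $\mathcal X$ and selections of solutions are measurable.

### 2.1 Reference Value $\tau$

Li, Xu and Zhan set $\tau$ to $1+\epsilon$ times the least empirical loss. For a rich class that loss is zero even when the labels are noisy, so we use two other choices.

The first is a target supplied by the decision maker, such as $(1+\epsilon)J^*$. The second is validation. We compute one RS solution for each feasible $\tau\in\{1/N,2/N,\dots,1\}$ and keep the one with the least loss on $N$ further observations. We call the result $\hat x_{\rm RS}$. Competing methods may use these further observations too.

### 2.2 Reformulation

The *margin* of $x$ at $(u,y)$ is $\mu_x(u,y):=\operatorname{dist}(u,\{x\ne y\})\in[0,\infty]$. For $\lambda\in(0,\infty)$ define the ramp loss

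$$
\ell_\lambda(x,\xi):=\bigl(1-(\mu_x(\xi)/\lambda)^p\bigr)_+ ,
$$

and set $\ell_0:=h$ and $\ell_\infty:=\mathbf 1\{\mu_x<\infty\}$. The loss $\ell_\lambda$ is nondecreasing in $\lambda$. Write $F_N(x,\lambda)$ and $F(x,\lambda)$ for its means under $\hat P_N$ and $P^*$.

For $k=\lambda^{-p}$ we have

$$
\sup_{u'}\{h(x,(u',y))-k\|u-u'\|^p\}=\ell_\lambda(x,(u,y)). \tag{3}
$$

Hence the constraint in (2) is $F_N(x,k^{-1/p})\le\tau$. For $r>0$, computing $D_r(x)$ is a fractional knapsack problem with costs $\mu_x(\xi_i)^p$, and its dual is

$$
D_r(x)=\min_{k\ge0}\bigl\{kr^p+F_N(x,k^{-1/p})\bigr\}; \tag{4}
$$

see Blanchet and Murthy (2019) and Ho-Nguyen and Wright (2023). We call a minimizing $k$ a *multiplier* of $x$.

If $x$ minimizes $D_r$ with multiplier $k$, then $(x,k)$ solves (2) at $\tau=F_N(x,k^{-1/p})$, since a feasible pair with smaller $k$ would lower (4). This observation is due to Wang et al. (2025). Thus the best RS decision is never worse than the best DRO decision.

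Exact minimizers need not exist, so we use the following definitions, which include them.

- For a feasible $\tau$, an *RS solution* is any $x$ with $F_N\bigl(x,\tfrac12\min\{k_\tau^{-1/p},1\}\bigr)\le\tau$.
- A *DRO solution* is any $x$ with $D_r(x)\le\inf_{\mathcal X}D_r+N^{-2}$.

## 3. Statistical Properties

Let $f_x(u):=\mu_x(u,+1)-\mu_x(u,-1)$ be the signed distance to the decision boundary of $x$.

**Assumption 1 (Halfspaces).** $\mathcal X$ contains the two constant classifiers and all classifiers $\operatorname{sign}(\varphi(u)-t)$ with $\varphi\in\mathcal V^*$ and $t\in\mathbb R$.

**Assumption 2 (Parallel boundaries).** For every $x\in\mathcal X$ and $t\in\mathbb R$, some member of $\mathcal X$ equals $+1$ on $\{f_x>t\}$ and $-1$ on $\{f_x<t\}$.

Both assumptions hold for halfspaces, for Borel convex sets and for the class of all Borel classifiers. The lower bounds use only Assumption 1.

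Points $u_1,\dots,u_n\in U$ are *$\lambda$-shattered* if, for all labels $y_1,\dots,y_n$, some $x\in\mathcal X$ has $\mu_x(u_i,y_i)\ge\lambda$ for every $i$. The *margin dimension* $d(\lambda)\in[1,\infty]$ is the supremum of such $n$. Put

$$
\psi_N(\lambda):=\min\Bigl\{1,\ \sqrt{\frac{d(\lambda)}N},\ \frac{d(\lambda)}{\theta N}\Bigr\},
\qquad
\bar\psi_N(\gamma):=\sup_{0<\lambda\le\gamma}\Bigl(\frac\lambda\gamma\Bigr)^p\psi_N(\lambda).
$$

For $0<\gamma\le1/8$, let $\mathcal P(\gamma,\theta)$ be the set of distributions with $b\ge\theta$ that have a Bayes classifier $x^*\in\mathcal X$ satisfying $\mu_{x^*}(u,x^*(u))\ge\gamma$ almost surely. Such an $x^*$ meets the target $J^*$ under $P^*$ with fragility at most $\gamma^{-p}$.

**Remark 1.** Regard $\psi_N$ as a nondecreasing function of fragility $k=\lambda^{-p}$. Its least concave majorant at $k_0=\gamma^{-p}$ lies between $\bar\psi_N(\gamma)$ and $2\bar\psi_N(\gamma)$. Indeed, a nonnegative concave $H$ satisfies $H(k_0)\ge(k_0/k)H(k)$ for $k\ge k_0$, and the line $k\mapsto\bar\psi_N(\gamma)(1+k/k_0)$ is a majorant.

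### 3.1 Finite-Sample Generalization Error of RS

Let $a(\lambda):=\inf_{x\in\mathcal X}F(x,\lambda)-J^*$. For $P^*\in\mathcal P(\gamma,\theta)$ we have $a(\gamma)=0$. The next theorem does not require such a margin condition.

**Theorem 1 (Oracle inequality for RS).** *Under Assumptions 1 and 2, the following hold for every $P^*$ with $b\ge\theta$ and every $\lambda\in(0,1]$.*

*(i) With probability at least $1-4N^{-2}$, every $\tau\ge J^*+a(\lambda)+2\sqrt{\log N/N}$ is feasible, and each of its RS solutions $\hat x$ satisfies*

$$
R(\hat x)\le F(\hat x,\lambda/16)-J^*\le36(\tau-J^*)+C\psi_N(\lambda/512)\log^2N .
$$

*(ii) The validated solution satisfies*

$$
\mathbb E\,R(\hat x_{\rm RS})\le C\bigl\{a(\lambda)+\psi_N(\lambda/512)\log^2N\bigr\}.
$$

For $\tau=(1+\epsilon)J^*$, part (i) has the same form as the bound of Li, Xu and Zhan: a multiple of $\epsilon J^*$ plus a remainder. Here the remainder depends on the complexity of $\mathcal X$ at one scale only, and dimension does not enter the exponent of $N$.

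The proof rests on the following uniform inequality.

**Lemma 1.** *Under Assumptions 1 and 2, fix $\lambda\in(0,\infty)$. With probability at least $1-2N^{-2}$, every $x\in\mathcal X$ satisfies*

$$
F(x,\lambda/8)-J^*\le24\bigl(F_N(x,\lambda)-J_N\bigr)+C\psi_N(\lambda/256)\log^2N .
$$

### 3.2 The Rate of DRO

DRO is affected by the complexity of $\mathcal X$ at every scale finer than the margin.

**Theorem 2 (DRO with the best radius).**

*(i) Under Assumption 1, let $0<\lambda\le\gamma\le1/8$ satisfy $d(\lambda)\ge C$ and $(\lambda/\gamma)^p\psi_N(\lambda)\ge C/N$. There is $P^*\in\mathcal P(\gamma,\theta)$, with a halfspace as Bayes classifier, such that with probability at least $1/2$,*

$$
R(\hat x)\ \ge\ \frac{c\,(\lambda/\gamma)^p\,\psi_N(\lambda)}{\log(2\gamma/\lambda)}
\qquad\text{for all }r\ge0\text{ and all DRO solutions }\hat x .
$$

*(ii) Under Assumptions 1 and 2, there is a deterministic radius at which any selection $\hat x$ of a DRO solution satisfies*

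$$
\sup_{P^*\in\mathcal P(\gamma,\theta)}\mathbb E\,R(\hat x)\le C\bar\psi_N(\gamma/256)\log^2N .
$$

Let $\mathcal R_{\rm RS}$ be the supremum of $\mathbb E R(\hat x_{\rm RS})$ over $\mathcal P(\gamma,\theta)$. Let $\mathcal R_{\rm opt}$ be the infimum of the corresponding quantity over all estimators. Let $\mathcal R_{\rm DRO}$ be its infimum over estimators that return a DRO solution for some data-dependent radius.

**Corollary 1.** *Under Assumptions 1 and 2,*

$$
\begin{aligned}
c\,\psi_N(\gamma)\ \le\ \mathcal R_{\rm opt}\ \le\ \mathcal R_{\rm RS}\ &\le\ C\,\psi_N(\gamma/512)\log^2N,\\
c\,\bar\psi_N(\gamma)/\log N\ \le\ \mathcal R_{\rm DRO}\ &\le\ C\,\bar\psi_N(\gamma/256)\log^2N .
\end{aligned}
$$

**Remark 2.** Sinha, Namkoong and Duchi (2018) fix the multiplier in (4) for computational reasons. On $\mathcal P(\gamma,\theta)$, a minimizer of $F_N(\cdot,\gamma)$ has value at most $J_N$, so Lemma 1 gives it the RS rate. Fixing the multiplier can therefore be statistically better than solving (1) exactly.

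## 4. Guarantees under Distribution Shift

Theorem 1 bounds a population ramp loss, so it also covers distributions other than $P^*$.

**Theorem 3 (Distribution shift).** *On the event in Theorem 1(i), for every $\tau$ and $\hat x$ considered there and every distribution $\tilde P$,*

$$
\mathbb E_{\tilde P}[h(\hat x,\xi)]\le J^*+36(\tau-J^*)+C\psi_N(\lambda/512)\log^2N+\Bigl(\frac{16\,W_p(\tilde P,P^*)}{\lambda}\Bigr)^p .
$$

To compare with DRO, take $p=1$, a fixed $\gamma$, and all classifiers with $U=[0,1]^m$, $m\ge3$. Let $P^*$ be the distribution of Theorem 2(i) with $\lambda=N^{-1/m}$. Judge each decision by its worst risk over the Wasserstein ball of radius $\rho$ around $P^*$.

RS with $\tau=J^*+2\sqrt{\log N/N}$ achieves $J^*+O(N^{-1/2}\log^2N+\rho)$. With probability at least $1/2$, every DRO solution has risk $J^*+\Omega(N^{-1/m}/\log N)$ already at the center of the ball. RS is thus better on the worst-case criterion whenever $\rho=o(N^{-1/m}/\log N)$.

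## 5. Examples

### 5.1 Polynomial Margin Dimension

Suppose $d(\lambda)\asymp\lambda^{-q}$ for $\lambda\le1/8$, and let $\gamma\ge N^{-1/q}$ and $\theta>0$ be fixed. If $p\ge q$, then $\bar\psi_N(\gamma)\asymp\psi_N(\gamma)\asymp\gamma^{-q}/N$. If $p<q$, the supremum defining $\bar\psi_N$ is reached at $\lambda\asymp N^{-1/q}$, and $\bar\psi_N(\gamma)\asymp\gamma^{-p}N^{-p/q}$.

Hence **DRO attains the minimax exponent if and only if $p\ge q$, whereas RS attains it for every $p$.** For $\theta=0$ the threshold is $p\ge q/2$.

| Class | $q$ | Minimax and RS | Best DRO |
|---|---|---|---|
| Halfspaces, $U$ the unit ball of $\ell_2$ | $2$ | $\gamma^{-2}N^{-1}$ | $\gamma^{-1}N^{-1/2}$ |
| All classifiers, $U=[0,1]^m$ | $m$ | $\gamma^{-m}N^{-1}$ | $\gamma^{-1}N^{-1/m}$ |

*Table 1. Rates for $p=1$ and $\theta=1/2$, up to logarithms and constants depending on $m$. The values of $q$ are checked in Appendix C.1.*

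### 5.2 An Exponential Gap under Lipschitz Loss

Consider one-dimensional data with a small high-dimensional perturbation. Let $U\subset\mathbb R^m$ be the set of points within Euclidean distance $2^{-13}$ of a unit segment, and let $\mathcal X$ be the class of all Borel classifiers.

**Corollary 2.** *With constants independent of $m$:*

*(i) $\mathbb E R(\hat x_{\rm RS})\le C\log^2N/N$ for every $P^*\in\mathcal P(1/8,1/2)$.*

*(ii) If $C\le N\le2^m$, there is $P^*\in\mathcal P(1/8,1/2)$ such that, with probability at least $1/2$, every DRO solution for every radius has $R\ge c$.*

*For $p=1$, both claims remain true when the loss $h_L:=(1-L\mu_x)_+$, with $L=2^{15}$, is used for training, validation and evaluation.*

In the last case the data are bounded and the loss is $L$-Lipschitz in $\xi$, so both assumptions of Li, Xu and Zhan (2024) hold.

### 5.3 A Fixed Distribution

The distributions used in Theorem 2 are atomic and depend on $N$. A gap also arises without these features.

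Take $p=1$, $m\ge2$, $U=[-1,1]^m$ with the Euclidean norm, and all Borel classifiers. Let $\sigma(u)=+1$ if the first coordinate $u^{(1)}$ is positive, and $\sigma(u)=-1$ otherwise. The density of $u$ is constant on each half of the cube. Its value on the negative half is $\kappa:=1/(5000\sqrt m)$ times its value on the positive half. The label is $\sigma(u)$, flipped independently with probability $1/4$.

**Theorem 4.** *There are $c,C$ depending only on $m$ such that, with probability tending to one:*

*(i) $R(\hat x_{\rm RS})\le C(\log N/N)^{1/m}$.*

*(ii) For every $r\ge0$, some DRO solution has $R\ge cN^{-1/(2m)}$. For $r\ge N^{-1/m}$, all DRO solutions do.*

## 6. Conclusions

RS can have a strictly better learning rate than DRO. In noisy classification, RS pays for the complexity of the class at the fragility the problem requires, while DRO pays for the concave majorant of that complexity. No choice of radius removes the difference.

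Our bounds match up to logarithms and a constant factor in the margin. They concern global solutions and make no claim about computation. It remains open which other nonconvex problems, such as stochastic programs with integer decisions, show the same gap.

## References

Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44.

Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations.* Cambridge University Press.

Azizian, W., Iutzeler, F. and Malick, J. (2023). Exact generalization guarantees for (regularized) Wasserstein distributionally robust models. *NeurIPS*.

Bartlett, P. (1998). The sample complexity of pattern classification with neural networks. *IEEE Trans. Inform. Theory* 44.

Blanchet, J. and Murthy, K. (2019). Quantifying distributional model risk via optimal transport. *Math. Oper. Res.* 44.

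Das, I. and Dennis, J. (1997). A closer look at drawbacks of minimizing weighted sums of objectives for Pareto set generation in multicriteria optimization problems. *Structural Optimization* 14.

Gao, R. (2023). Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. *Oper. Res.* 71.

Ho-Nguyen, N. and Wright, S. (2023). Adversarial classification via distributional robustness with Wasserstein ambiguity. *Math. Program.* 198.

Kurtz, J. and Van Parys, B. (2026). Globalized adversarial regret optimization. arXiv:2603.25948.

Li, Z., Mao, X., Xu, Y. and Zhan, R. (2026). Statistical properties of robust learning under distributional shifts. arXiv:2608.13133.

Li, Z., Xu, Y. and Zhan, R. (2024). Statistical properties of robust satisficing. *ICML*. arXiv:2405.20451.

Long, D. Z., Sim, M. and Zhou, M. (2023). Robust satisficing. *Oper. Res.* 71.

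Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Ann. Statist.* 34.

Mohajerin Esfahani, P. and Kuhn, D. (2018). Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.* 171.

Nietert, S. and Kuhn, D. (2026). Regret-optimal Wasserstein-robust linear regression. arXiv:2610.42109.

Sinha, A., Namkoong, H. and Duchi, J. (2018). Certifying some distributional robustness with principled adversarial training. *ICLR*.

Wang, Z., Ran, L., Zhou, M. and He, L. (2025). On the equivalence and performance of distributionally robust optimization and robust satisficing models. *Manuf. Serv. Oper. Manag.*, doi:10.1287/msom.2023.0531.

## A. Key Propositions

A function class *$\alpha$-fat-shatters* $u_1,\dots,u_n$ if there are levels $s_i$ such that, for every $\varepsilon\in\{\pm1\}^n$, some member $g$ has $\varepsilon_i(g(u_i)-s_i)\ge\alpha$ for all $i$.

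**Proposition 1** (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). *Suppose a class of $[-1,1]$-valued functions $\frac1{128}$-fat-shatters at most $D$ points, where $D\ge1$. Then its restriction to any $n$ points has a $\frac1{32}$-cover in the maximum norm of size at most $\exp(CD\log^2(2n))$.*

**Proposition 2** (Massart and Nédélec, 2006, Theorem 4). *Let $S$ be a set of $V\ge2$ points, and let $n\ge V$. For every estimator based on $n$ observations, the supremum of $\mathbb ER$ over distributions on $S\times\{\pm1\}$ with $b\ge\theta$ is at least $c\min\{\sqrt{V/n},\,V/(\theta n)\}$.*

Put $\psi_0:=\min\{N^{-1/2},1/(\theta N)\}$. Then $1/N\le\psi_0\le\psi_N(\lambda)\le d(\lambda)\psi_0$ for all $\lambda$.

**Proposition 3.** *Fix $x$ and $\lambda\in[0,\infty)$, and let $A=F(x,\lambda)-J^*$. With probability at least $1-2N^{-3}$,*

$$
|F_N(x,\lambda)-J_N-A|\le A/2+C\psi_0\log N .
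$$

*Proof.* Let $Z=\ell_\lambda(x,\xi)-\mathbf 1\{y\ne\sigma(u)\}\in[-1,1]$. Where $x(u)=\sigma(u)$ we have $Z\ge0$, so $Z^2\le Z$. Elsewhere $\mathbb E[Z\mid u]\ge b(u)\ge\theta$. Hence $\mathbb EZ^2\le\min\{1,A/\theta\}$. Apply Bernstein's inequality at level $t=3\log N$, and use $\sqrt{2At/(\theta N)}\le A/2+t/(\theta N)$. ∎

## B. Proof of Lemmas and Theorems

### B.1 Proof of Lemma 1

Write $d=d(\lambda/256)$. If $d\ge N$, the claim is trivial for $C\ge25$. Assume $d<N$, so that $d/N\le\psi_N(\lambda/256)$.

**Step 1: covering.** We have $\mu_x(u,y)=(yf_x(u))_+$. For nonconstant $x$, the function $f_x$ is 1-Lipschitz. This is clear for two points with the same predicted label. If $x(u)=+1$ and $x(v)=-1$, the open balls of radii $f_x(u)$ and $-f_x(v)$ around $u$ and $v$ are disjoint, so $f_x(u)-f_x(v)\le\|u-v\|$.

Let $\bar f_x$ be $f_x/\lambda$ clipped to $[-1,1]$. Suppose these functions $\alpha$-fat-shatter $n$ points of $U$, where $\alpha=1/128$. At least $n/256$ of the levels lie in one interval of length $\alpha$. Call its midpoint $t/\lambda$. On the corresponding points, every sign pattern $\varepsilon$ is realized with $\varepsilon_i(f_x(u_i)-t)\ge\lambda/256$. By Assumption 2 and the Lipschitz property, these points are $\lambda/256$-shattered. Thus $n\le256d$.

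Put $g_x:=\sigma\bar f_x$. By Proposition 1, on any $2N$ points the functions $g_x$ have a $\frac1{32}$-cover of size at most $M$, where

$$
\Lambda:=\log(MN^2)\le Cd\log^2N .
$$

Define

$$
\omega_j(z,u):=\mathbf 1\{|z|\le j/32\}+b(u)\mathbf 1\{z<-j/32\}.
$$

If $|z-z'|\le1/32$, then $\omega_j(z,u)\le\omega_{j+1}(z',u)$. Let $\omega^-_x(u)=\omega_4(g_x(u),u)$ and $\omega^+_x(u)=\omega_6(g_x(u),u)$.

Conditionally on $u$, the mean of $\ell_{\lambda/8}$ exceeds the Bayes loss by $0$ if $g_x>1/8$, by $b(u)$ if $g_x<-1/8$, and by at most $1$ otherwise. Therefore

$$
F(x,\lambda/8)-J^*\le\mathbb E_{P^*}\omega_x^- . \tag{5}
$$

**Step 2: sampling of features.** Let $u_1',\dots,u_N'$ be an independent copy of the features. By Jensen's inequality,

$$
\mathbb E\sup_x\exp\Bigl(\tfrac N3\mathbb E_{P^*}\omega^-_x-\sum_i\omega^+_x(u_i)\Bigr)
\le\mathbb E\sup_x\exp\sum_i\bigl(\tfrac13\omega^-_x(u_i')-\omega^+_x(u_i)\bigr).
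$$

Fix the $2N$ points, and swap $u_i$ with $u'_i$ independently with probability $1/2$. This preserves their joint law. Applying $\omega_5$ to the cover gives at most $M$ vectors in $[0,1]^{2N}$, and for each $x$ one of them lies between $\omega_x^-$ and $\omega_x^+$.

For $v,v'\in[0,1]$ we have $\frac12(e^{v'/3-v}+e^{v/3-v'})\le1$, since the left side is convex and the inequality holds at the four corners. So the right side of the display is at most $M$. By Markov's inequality, with probability at least $1-N^{-2}$,

$$
\mathbb E_{P^*}\omega^-_x\le3\,\mathbb E_{\hat P_N}\omega_x^++3\Lambda/N\quad\text{for all }x. \tag{6}
$$

**Step 3: label noise.** Condition on the features. The signs $\zeta_i=y_i\sigma(u_i)$ are independent with means $b_i=b(u_i)$. Given $x$, let $\tilde g$ be the cover element approximating $g_x$. Set

$$
t_i=\begin{cases}0&\text{if }\tilde g_i>7/32,\\ 1/2&\text{if }|\tilde g_i|\le7/32,\\ 1&\text{if }\tilde g_i<-7/32.\end{cases}
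$$

In these three cases we have, respectively, $x(u_i)=\sigma(u_i)$, $\ell_\lambda(x,\xi_i)\ge3/4$, and $x(u_i)=-\sigma(u_i)$. In each case

$$
\ell_\lambda(x,\xi_i)-\mathbf 1\{\zeta_i=-1\}\ge t_i\zeta_i+t_i(1-t_i).
$$

Let $S=\sum_i\{t_ib_i+t_i(1-t_i)\}$. The definitions give $S\ge\frac14\sum_i\omega_x^+(u_i)$ and $\sum_it_i^2\le\min\{N,S/\theta\}$.

There are at most $M$ possible vectors $t$. By Hoeffding's inequality and a union bound, with probability at least $1-N^{-2}$, every $x$ satisfies

$$
N\bigl(F_N(x,\lambda)-J_N\bigr)\ge S-\Bigl(2\Lambda\sum_it_i^2\Bigr)^{1/2}\ge\frac S2-\min\Bigl\{\frac\Lambda\theta,\sqrt{2\Lambda N}\Bigr\}.
$$

Hence $\mathbb E_{\hat P_N}\omega_x^+\le8(F_N(x,\lambda)-J_N)+C\psi_N(\lambda/256)\log^2N$. Combining this with (5) and (6) proves the lemma. ∎

### B.2 Proof of Theorem 1

Fix $x_0$ with $F(x_0,\lambda)\le J^*+a(\lambda)+1/N$. If $\tau\ge F_N(x_0,\lambda)$, then $k_\tau\le\lambda^{-p}$, so every RS solution has $F_N(\hat x,\lambda/2)\le\tau$. On the event of Lemma 1 at scale $\lambda/2$, it follows that

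$$
F(\hat x,\lambda/16)-J^*\le24(\tau-J_N)+C\psi_N(\lambda/512)\log^2N. \tag{7}
$$

(i) Let $\eta=\sqrt{\log N/N}$. By Hoeffding's inequality, with probability at least $1-2N^{-2}$, both $F_N(x_0,\lambda)\le F(x_0,\lambda)+\eta$ and $J_N\ge J^*-\eta$. Every stated target then satisfies $\tau\ge F_N(x_0,\lambda)$ and $\tau-J_N\le\frac32(\tau-J^*)$. Now apply (7).

(ii) Let $\tau_0$ be the least grid point that is at least $F_N(x_0,\lambda)$, and let $\hat x_0$ be its candidate solution. Proposition 3 gives $\tau_0-J_N\le\frac32a(\lambda)+C\psi_0\log N$, so (7) gives the claimed bound for $R(\hat x_0)$.

Apply Proposition 3 at scale $0$ on the validation sample, for each of the at most $N$ candidates. This gives

$$
R(\hat x_{\rm RS})\le3R(\hat x_0)+C\psi_0\log N. \tag{8}
$$

The exceptional events have total probability $O(N^{-2})$, and $R\le1$. Taking expectations finishes the proof. ∎

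### B.3 Proof of Theorem 2(i)

The distribution has many noisy sites, which can be memorized at fragility $\lambda^{-p}$. It also has one light pair of points, which is worth separating only at fragility of order $\gamma^{-p}$ or more.

**Step 1: construction.** Let $d'=\min\{d(\lambda),N\}$ and $n=\lfloor d'/8\rfloor$. The hypotheses imply $d'\ge C$, so $n$ is as large as we wish.

Let $[v_0,v_0+v]\subset U$ be a segment with $\|v\|=1$. By the Hahn–Banach theorem there is $\varphi\in\mathcal V^*$ with $\|\varphi\|=\varphi(v)=1$. Take a $\lambda$-shattered set of size $d'$. After reversing the segment if necessary, at least half of its points satisfy $\varphi(u-v_0)\ge1/2$. Choose $s_0,s_1,\dots,s_n$ among them. Put

$$
z_\pm=v_0+(\tfrac14\pm\gamma)v,\qquad x^*(u)=\operatorname{sign}\bigl(\varphi(u-v_0)-\tfrac14\bigr).
$$

With $c_1:=\frac14(9/128)^2e^{-4/3}$, define

$$
\beta=\max\Bigl\{\theta,\sqrt{\frac{2n}N}\Bigr\},\quad
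\pi=\frac1{\beta^2N},\quad
G=\frac n{\beta N},\quad
w=\frac{c_1G}{50}\Bigl(\frac{\lambda}{2\gamma}\Bigr)^p,\quad
B=\log\frac{320G}{w}.
$$

Then $\beta\le1/2$, $n\pi\le1/2$, $w\le1/4$, $G\ge\psi_N(\lambda)/16$ and $1\le B\le C\log(2\gamma/\lambda)$. By hypothesis, $wN$ is also as large as we wish.

Define $P^*$ as follows.

- Each of $s_1,\dots,s_n$ has mass $\pi$, and label $+1$ with probability $(1+\beta)/2$.
- The points $z_+$ and $z_-$ have mass $w$ each, and labels $+1$ and $-1$.
- The point $s_0$ has the remaining mass, and label $+1$.

The Bayes classifier $x^*$ has margin at least $\gamma$ on the support, so $P^*\in\mathcal P(\gamma,\theta)$.

**Step 2: a typical sample.** Let $M_\pm$ count the observations at $z_\pm$. For $1\le j\le n$, let $S_j$ be the number of negative labels at $s_j$ minus the number of positive labels there, and let $Z_j=(S_j)_+$. We claim that, with probability at least $1/2$,

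$$
\frac{wN}2\le M_\pm\le2wN,\qquad
\sum_jZ_j\ge c_1GN,\qquad
\sum_j\Bigl(Z_j-\frac B\beta\Bigr)_+\le\frac{wN}{16}. \tag{9}
$$

By Chebyshev's inequality, the first condition fails with probability at most $8/(wN)$.

For the second, first make the labels at $s_j$ unbiased. Then $\beta S_j$ is symmetric, with variance $1$ and fourth moment at most $3+\beta^2\le4$. The Paley–Zygmund inequality gives $\beta S_j\ge1/2$ with probability at least $9/128$. Under the true law of the sample, the likelihood ratio of the modified law has second moment

$$
\Bigl(1+\frac{\pi\beta^2}{1-\beta^2}\Bigr)^N\le e^{4/3}.
$$

By Cauchy–Schwarz, the true probability that $\beta S_j\ge1/2$ is at least $4c_1$. Thus $\mathbb E\sum_jZ_j\ge2c_1n/\beta=2c_1GN$.

Replacing one observation changes $\sum_jZ_j$ by at most the number of the two observations involved that lie in $\{s_1,\dots,s_n\}$. The Efron–Stein inequality therefore bounds the variance by $2Nn\pi=2n/\beta^2$. So the second condition fails with probability at most $2/(c_1^2n)$.

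For the third, $\mathbb Ee^{\beta S_j}\le(1+\pi(\cosh\beta-1))^N\le e$. Since $t_+\le e^{t-1}$, the third sum has mean at most $GNe^{-B}=wN/320$. By Markov's inequality the condition fails with probability at most $1/20$. This proves the claim.

**Step 3: an accurate classifier gains little on the sample.** Assume (9). Suppose, for a contradiction, that $\hat x$ is a DRO solution at some radius $r\ge0$ and that $R(\hat x)\le w/(16B)$.

Then $\hat x$ is correct at both $z_+$ and $z_-$. Each misclassified noisy site adds $\pi\beta=1/(\beta N)$ to $R(\hat x)$. So the set $T=\{j\ge1:\hat x(s_j)=-1\}$ satisfies $|T|B/\beta\le wN/16$, and (9) gives

$$
\sum_{j\in T}Z_j\le wN/8 .
$$

Let $\nu$ be the fraction of negative labels in the sample. For any scale $t\in[0,\infty]$,

$$
N\bigl(\nu-F_N(\hat x,t)\bigr)=\sum_i\bigl(\mathbf 1\{y_i=-1\}-\ell_t(\hat x,\xi_i)\bigr).
$$

The point $s_0$ and the sites outside $T$ contribute at most $0$ to this sum. A site $j\in T$ contributes at most $Z_j$. The pair $z_\pm$ contributes at most $M_-$. Therefore

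$$
\nu-F_N(\hat x,t)\le\tfrac{17}8w,\qquad\text{and in particular}\qquad D_r(\hat x)\ge\nu-\tfrac{17}8w. \tag{10}
$$

The points $z_\pm$ receive opposite labels from $\hat x$, so both have margin at most $2\gamma$. At scale $t=k^{-1/p}$, the pair thus contributes at most $-M_++(M_++M_-)k(2\gamma)^p$. This gives a second bound:

$$
\nu-F_N(\hat x,k^{-1/p})\le-\tfrac38w+4wk(2\gamma)^p. \tag{11}
$$

**Step 4: the radius must be small.** Suppose $r>0$, and let $k$ be a multiplier of $\hat x$. The constant classifier $+1$ has $D_r=\nu$, and $N^{-2}\le w/8$. Hence

$$
0\le kr^p\le\nu-F_N(\hat x,k^{-1/p})+w/8 .
$$

With (11) this gives $k\ge\frac1{16}(2\gamma)^{-p}$. With (10) it gives $kr^p\le9w/4$. Consequently

$$
r^p\le36\,w\,(2\gamma)^p, \tag{12}
$$

which also holds when $r=0$.

**Step 5: at such a radius, memorization is cheaper.** By shattering, some $x'\in\mathcal X$ assigns $+1$ to $s_0$ and an empirical majority label to each other $s_j$, all with margin at least $\lambda$. Whatever $x'$ does at $z_\pm$,

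$$
F_N(x',\lambda)\le\nu-\frac1N\sum_jZ_j+\frac{M_+}N\le\nu-c_1G+2w .
$$

By (4), (12) and the definition of $w$,

$$
D_r(x')\le\nu+2w+(36-50)\,w\,(2\gamma/\lambda)^p\le\nu-12w .
$$

Together with (10), this contradicts $D_r(\hat x)\le D_r(x')+N^{-2}$.

So on the event (9), every DRO solution at every radius has $R>w/(16B)$. The bounds on $G$ and $B$ in Step 1 give the stated inequality. ∎

### B.4 Proof of Theorem 2(ii)

Take $\sigma=x^*$. Let $\Delta=C_1\bar\psi_N(\gamma/256)\log^2N$, where $C_1$ is at least $25$ and at least the constant in Lemma 1. Put $\lambda_j=2^{-j}\gamma$. Then $\psi_N(\lambda_j/256)\le2^{jp}\bar\psi_N(\gamma/256)$. With probability at least $1-C/N$,

$$
R(x)\le24\bigl(F_N(x,\lambda_j)-J_N\bigr)+2^{jp}\Delta\qquad\text{for all }x\text{ and all }j\ge0 .
$$

For $2^j<N$ this follows from Lemma 1 and a union bound. For $2^j\ge N$ it is trivial, because $\Delta\ge25/N$.

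Choose $r^p=(2\gamma)^p\Delta/24$. Let $\hat x$ be a DRO solution with multiplier $k$, and let $j$ be the least index with $\lambda_j\le k^{-1/p}$. Then $2^{jp}\le1+(2\gamma)^pk$, so

$$
R(\hat x)\le24\bigl(F_N(\hat x,k^{-1/p})+kr^p-J_N\bigr)+\Delta=24\bigl(D_r(\hat x)-J_N\bigr)+\Delta .
$$

Since $F_N(x^*,\gamma)=J_N$ almost surely, we have $D_r(\hat x)\le J_N+(r/\gamma)^p+N^{-2}$. Hence $R(\hat x)\le(2^p+1)\Delta+24N^{-2}$. Taking expectations finishes the proof. ∎

### B.5 Proof of Corollary 1

The upper bounds are Theorems 1(ii) and 2(ii).

The endpoints of the unit segment are $\gamma$-shattered, so $d(\gamma)\ge2$. Every distribution with $b\ge\theta$ on a $\gamma$-shattered set belongs to $\mathcal P(\gamma,\theta)$. Proposition 2 with $V=\min\{d(\gamma),N\}$ and $n=2N$ gives $\mathcal R_{\rm opt}\ge c\psi_N(\gamma)$.

Choose $\lambda\le\gamma$ with $(\lambda/\gamma)^p\psi_N(\lambda)\ge\bar\psi_N(\gamma)/2$. If the hypotheses of Theorem 2(i) hold, then $\gamma/\lambda\le N$, and that theorem gives the lower bound on $\mathcal R_{\rm DRO}$. If either hypothesis fails, then $\bar\psi_N(\gamma)\le C\psi_0\le C\psi_N(\gamma)$, and the bound follows from $\mathcal R_{\rm DRO}\ge\mathcal R_{\rm opt}$. ∎

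### B.6 Proof of Theorem 3

By (3),

$$
h(\hat x,(u',y))\le\ell_{\lambda/16}(\hat x,(u,y))+(16/\lambda)^p\|u-u'\|^p .
$$

Integrate against a label-preserving coupling of $P^*$ and $\tilde P$, take the infimum over such couplings, and apply Theorem 1(i). ∎

## C. Supplementary Results for Section 5

### C.1 Margin Dimensions

For the class of all classifiers, a finite set is $\lambda$-shattered exactly when its points are $2\lambda$-separated. On $[0,1]^m$ this gives $d(\lambda)\asymp\lambda^{-m}$.

For halfspaces on the unit ball of $\ell_2$, any $n$ orthonormal vectors are $n^{-1/2}$-shattered. Conversely, let $u_1,\dots,u_n$ be $\lambda$-shattered, with $\lambda\le1$. A nonconstant labeling is realized by a unit normal and an offset of absolute value at most one, so

$$
n\lambda\le\Bigl\|\sum_i y_iu_i\Bigr\|+\Bigl|\sum_i y_i\Bigr| .
$$

This inequality is trivial for constant labelings. Averaging over $y$ gives $n\lambda\le2\sqrt n$. Hence $d(\lambda)\asymp\lambda^{-2}$.

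### C.2 Proof of Corollary 2

Let $\delta=2^{-13}$ and $\gamma=1/8$, so that $\gamma/512=2\delta$. Points of $U$ that are $4\delta$-separated have $2\delta$-separated projections onto the segment. Thus $d(2\delta)\le1+1/(2\delta)$, and Theorem 1(ii) gives (i).

By volume comparison, a ball of radius $\delta$ contains $2^m$ points that are $\delta/2$-separated. Thus $d(\delta/4)\ge2^m$, and $\psi_N(\delta/4)=1$ for $N\le2^m$. Theorem 2(i) with $\lambda=\delta/4=1/L$ gives (ii).

Now let $p=1$ and use the loss $h_L=\ell_{1/L}$. The optimal risk is still $J^*$, because $h_L\ge h$ with equality almost surely at $x^*$. For this loss, the supremum in (3) equals $\ell_{1/\min\{k,L\}}$. So the RS constraint and formula (4) are unchanged, except that $k$ is restricted to $[0,L]$; the duality is that of Blanchet and Murthy (2019).

The comparisons in Appendix B.3 use only the values $k=0$ and $k=1/\lambda=L$. That proof therefore still bounds the excess 0–1 risk from below, and hence also the excess $h_L$-risk.

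For the upper bound, (7) controls $F(\hat x_0,\gamma/16)\ge F(\hat x_0,1/L)$. Inequality (8) for the loss $h_L$ follows from Proposition 3 at scale $1/L$. ∎

### C.3 Proof of Theorem 4

Here constants depend on $m$, $N$ is large, and $s:=N^{-1/m}$. Note that $R(x)=\frac12P^*\{x\ne\sigma\}$.

**Step 1: a typical sample.** Partition $U$, up to a null set, into half-open dyadic cubes of side $2^{-j}$ on which $\sigma$ is constant. Put $\lambda_j=8\sqrt m\,2^{-j}$, so that these cubes have diameter $\lambda_j/8$. Let $j_*$ be the largest $j$ with $2^{-j}\ge C_2(\log N/N)^{1/m}$, where $C_2$ is a large constant.

By Chernoff's bound, with probability tending to one, $J_N\ge1/5$ and every cube $Q$ of level at most $j_*$ has two properties: $\frac12P^*(Q)\le\hat P_N(Q)\le2P^*(Q)$, and at most a third of its labels are flipped.

Choose $c_2\le1$ so that every ball of radius $2c_2s$ has mass at most $1/(1000N)$. Call an observation *isolated* if no other observation lies within distance $2c_2s$. The expected fraction of non-isolated observations is at most $1/1000$. By a packing bound, moving one observation changes their number by at most $C$. McDiarmid's inequality shows that the fraction is at most $1/100$ with probability tending to one. We work on the intersection of these events.

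**Step 2: three estimates.** First, for all $x$ and $j\le j_*$,

$$
P^*\{\mu_x(u,\sigma(u))<\lambda_j/8\}\le6\bigl(F_N(x,\lambda_j)-J_N\bigr). \tag{13}
$$

A level-$j$ cube that avoids the set on the left has $x=\sigma$, so its contribution to $F_N-J_N$ is nonnegative. On any other cube $Q$, the Lipschitz property gives either $x=-\sigma$ throughout or $|f_x|\le\lambda_j/4$ throughout. Its contribution is then at least $(\frac23-\frac13)\hat P_N(Q)$ or $(\frac34-\frac13)\hat P_N(Q)$, respectively. Both are at least $P^*(Q)/6$, which proves (13).

Second, let $x_j=\operatorname{sign}(u^{(1)}+\lambda_j)$. Its loss $\ell_{\lambda_j}$ equals the Bayes loss outside the slab $-2\lambda_j<u^{(1)}\le0$. The level-$j$ cubes meeting this slab have total mass at most $3\kappa\lambda_j$. Hence, for $j\le j_*$,

$$
F_N(x_j,\lambda_j)-J_N\le6\kappa\lambda_j. \tag{14}
$$

Likewise, the constant classifier $+1$ has $F_N-J_N\le2\kappa$ at every scale.

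Third, put $c_3=c_2/100$. For any $x$ and $\lambda\in(0,\infty)$, write $g=J_N-F_N(x,\lambda)$. Then

$$
g\lambda\ge c_3s/2\quad\Longrightarrow\quad R(x)\ge cg/\log N. \tag{15}
$$

Indeed, $gN$ is at most the sum of $\min\{1,\mu_x(\xi_i)/\lambda\}$ over the flipped observations. So at least $gN/2$ of them have margin at least $g\lambda/2\ge c_3s/4$. Each level-$j_*$ cube holds at most $C\log N$ observations, so these points occupy at least $cgN/\log N$ cubes. Each such cube contains at least a $2^{-m}$ fraction of a ball of radius $c_3s/4$ centered at one of the points, and $x=-\sigma$ on this set. Its mass is at least $c/N$, which proves (15).

**Step 3: RS.** Take the least grid target that is at least $F_N(x_{j_*-1},\lambda_{j_*-1})$. By (14), its RS solutions satisfy

$$
F_N(\hat x,\lambda_{j_*})\le J_N+12\kappa\lambda_{j_*}+1/N .
$$

By (13) they have $R\le C\lambda_{j_*}$. Inequality (8) with $\theta=1/2$ gives (i).

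**Step 4: DRO with $r\ge c_3s$.** Let $\hat x$ be any DRO solution, with multiplier $1/\hat\lambda$. By (4), it minimizes $F_N(\cdot,\hat\lambda)$ up to $N^{-2}$.

Suppose first that $\hat\lambda\ge c_3\sqrt s/4$. Let $j$ be the least index with $\lambda_j\le\hat\lambda$. Then $j\le j_*$ and $\lambda_j\ge c\sqrt s$. Comparing $\hat x$ with $x_{j-1}$, or with the constant $+1$ if $j=0$, gives $F_N(\hat x,\lambda_j)-J_N\le13\kappa\lambda_j$. So the left side of (13) is at most $78\kappa\lambda_j$ for $x=\hat x$.

Let $t=\lambda_j/(16\sqrt m)\le1/2$, and fix $v\in[-1,1]^{m-1}$. Either $\hat x=+1$ almost everywhere on $(-t,0]\times\{v\}$, or every point of $(0,t)\times\{v\}$ has $\mu_{\hat x}(u,+1)<\lambda_j/8$. If the second alternative held for half of the $v$, the left side of (13) would be at least $t/4>78\kappa\lambda_j$. So the first alternative holds for at least half of the $v$, and $R(\hat x)\ge\kappa t/8\ge c\sqrt s$.

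Suppose next that $\hat\lambda<c_3\sqrt s/4$. Choose $j$ with $\sqrt s\le\lambda_j<2\sqrt s$. By (4) and (14),

$$
D_r(\hat x)\le J_N+\frac r{\sqrt s}+\sqrt s\le J_N+\frac r{2\hat\lambda}.
$$

Hence $g=J_N-F_N(\hat x,\hat\lambda)\ge r/(2\hat\lambda)>0$. By (13), this forces $\hat\lambda<\lambda_{j_*}$, so $g\ge c(\log N)^{-1/m}$. Now (15) gives $R(\hat x)\ge c/\log^2N\ge\sqrt s$.

**Step 5: DRO with $r<c_3s$.** If $r=0$, the classifier that fits the sample and equals $-\sigma$ elsewhere is a solution, and it has $R=1/2$.

Let $r>0$. Label the ball of radius $c_2s$ around each isolated observation with that observation's label. Any such classifier has $D_r\le r/(c_2s)+1/100\le1/50$. So a DRO solution $\hat x$ with multiplier $1/\hat\lambda$ has $g=J_N-F_N(\hat x,\hat\lambda)\ge1/6$, and $\hat\lambda$ is finite by (13).

If $\hat\lambda\ge c_2s$, then (15) gives $R(\hat x)\ge c/\log N$. Otherwise, change $\hat x$ to $-\sigma$ outside the open balls of radius $\hat\lambda$ around the observations. This leaves $F_N(\hat x,\hat\lambda)$ unchanged, so the result is again a DRO solution. The balls have total mass at most $1/1000$, so this solution has $R\ge0.49$. Together with Step 4, this proves (ii). ∎
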